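# Policy-Guided Heuristic Search with Guarantees under Heuristic Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy-guided Heuristic Search (PHS) has a bound on its search loss in terms of a policy and a heuristic. However, one misleading subtree, or one overestimate on the solution path, can make PHS exponentially slow even if the heuristic is perfect elsewhere. We introduce Interleaved PHS (IPHS), a deterministic algorithm with the same inputs. Its loss is always within a constant factor of the loss of PHS and of the slenderness bound for Levin Tree Search. Moreover, after rounding a threshold and paying a near-logarithmic factor, any set of subtrees hanging from the solution path can be deleted from the PHS bound in hindsight. The price depends only on the odds that the policy gives these subtrees against the path. Overestimates are charged only through their most costly consecutive run. Both improvements can be exponential. We prove that the rounding is necessary and that the factor is nearly optimal, even for randomized algorithms and admissible heuristics. We also extend the guarantee to state graphs and to rerooting.

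## 1 Introduction

We study deterministic single-agent search when two imperfect guides are available: a policy, which ranks the children of a node, and a heuristic, which compares nodes across the tree. Both are often learned, so a useful guarantee should degrade gradually when they make mistakes.

Levin Tree Search (LevinTS) bounds its number of expansions by the depth of a solution divided by its probability (Orseau et al., 2018). Orseau and Lelis (2021) added a heuristic and general losses, obtaining PHS. Their main theorem shows that an accurate heuristic can reduce the bound considerably. But the heuristic must be accurate almost everywhere. A single subtree in which it is uninformative can absorb nearly all the effort, and the bound scales with the worst overestimate on the solution path.

Later work has mostly developed the use of the policy. Orseau et al. (2023) observed that pruning can make the LevinTS bound loose. Orseau et al. (2024) tightened that bound with the *slenderness* cost, and introduced √LTS, which shares its time between searches started at many nodes according to an additional guide, the rerooter. Tuero et al. (2026) derive rerooters from heuristics and clusterings, and Orseau et al. (2026) learn them. The latter also show that suitable policies and rerooters can emulate any best-first order. That existence result does not say what can be guaranteed from a *given* policy and heuristic.

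In this work we strengthen the main theorem of Orseau and Lelis (2021) with no additional guide. Each wrong turn along the solution path is charged either to the heuristic, additively, or to the policy, multiplicatively, and our bound holds for the best assignment. For example, take a binary tree with a uniform policy, a solution at depth $d$, $m$ misleading subtrees, and at most $r$ consecutive overestimates. Our algorithm expands $2^{m+r}\,\mathrm{poly}(d)$ nodes, and the factor $2^{m+r}$ is necessary. PHS can need $\Omega(2^d)$ expansions already when $m=1$ and $r=0$.

We also give a lower bound that holds on every tree, and one for the overhead of the algorithm. Appendix A treats repeated states and strengthens the subtask bound of √LTS.

## 2 Notation and Background

We mostly follow the notation of Orseau and Lelis (2021). The tree has node set $\mathcal N$ and root $n_0$. A node $n$ has a finite set of children $\mathcal C(n)$. Its ancestors and descendants, both including $n$, are $\mathrm{anc}_*(n)$ and $\mathrm{desc}_*(n)$, and we apply $\mathrm{desc}_*$ to sets by taking unions. Solution nodes have no children.

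Expanding $n$ incurs a loss $\ell(n)\ge0$. We write $\ell(X)$ for the total loss of a set or sequence $X$, and $g(n)=\ell(\mathrm{anc}_*(n))$. Every infinite path is assumed to have infinite loss. By König's lemma, so does every infinite subtree.

A policy gives conditional probabilities with $\sum_{y\in\mathcal C(n)}\pi(y|n)\le1$, and $\pi(n)$ is their product along the path to $n$. Nodes of probability zero or of infinite loss have infinite value for PHS, and we delete them.

### 2.1 Background

Given a heuristic factor $\eta(n)\in[1,\infty]$, PHS is best-first search with the evaluation function $\varphi(n)=\eta(n)g(n)/\pi(n)$. Let $\varphi^+(n)$ be the maximum of $\varphi$ over $\mathrm{anc}_*(n)$. Let $\eta^+(n)=\varphi^+(n)\pi(n)/g(n)$, or $\eta^+(n)=\eta(n)$ if $g(n)=0$. Define the subtree $\mathcal N_b=\{n:\varphi^+(n)\le b\}$, and let $\mathcal L_b$ be its set of leaves.

Theorem 1 of Orseau and Lelis (2021) states that PHS returns a solution $n^*$ of minimum value $b^*=\varphi^+(n^*)$, with search loss

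$$L(\mathrm{PHS})\le b^*\sum_{n\in\mathcal L_{b^*}}\frac{\pi(n)}{\eta^+(n)}. \tag{1}$$

The factor $\eta$ is *PHS-admissible* if every solution $n^*$ has $\eta(n^*)=1$ and $\varphi^+(n^*)=\varphi(n^*)$.

For unit losses and no heuristic, Orseau et al. (2024) obtain the slenderness bound

$$L\le\sum_{n\in\mathrm{anc}_*(n^*)}\frac1{\pi(n)}. \tag{2}$$

Their algorithm √LTS also uses rerooting weights $w(n)\ge0$. For any chain of ancestors $n_0=z_0\prec\dots\prec z_m=n^*$ it satisfies

$$L\le1+\bar w\,\max_i\frac1{w(z_{i-1})}\sum_{z_{i-1}\prec n\preceq z_i}\frac{\pi(z_{i-1})}{\pi(n)}, \tag{3}$$

where $\bar w$ is the total weight of the nodes expanded before $n^*$ (their Corollary 12, in the form given by Tuero et al., 2026).

Our algorithm is built from classical scheduling ideas. Weighted time sharing between searches goes back to Levin (1973). Our merge rule is weighted fair queueing (Demers et al., 1989), applied hierarchically (Bennett and Zhang, 1997). Sharing time between unfinished subtrees appears in interleaved depth-first search (Meseguer, 1997) and in logic programming (Kiselyov et al., 2005; Rozplokhas and Boulytchev, 2022). Measuring effort by the number of mistakes of a guide is the idea of limited discrepancy search (Harvey and Ginsberg, 1995).

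### 2.2 Definition of the Search Problem

An algorithm starts with the root, and may expand a node only after its parent. An expansion reveals the children, their values of $\ell$, $\pi$ and $\eta$, and whether they are solutions. We want to minimize the search loss $L(S)$, the total loss of the nodes that algorithm $S$ expands up to and including its first solution. Any solution is acceptable.

## 3 Interleaved Policy-guided Heuristic Search

PHS compares all nodes on one global scale. We instead use the heuristic to decide which nodes to keep, and the policy to divide the effort locally among the kept subtrees. When a subtree is exhausted, its share goes to its siblings.

A *filter* is a set of nodes $V$ that is closed under taking parents, and whose membership can be decided when a node is generated. Each filter defines a search order $\sigma_V(n_0)$. Since the right filter is unknown, IPHS merges the orders of a countable family of filters, with weights $\omega_V$, and the order of PHS, with weight $\omega_0$. The weights sum to at most 1.

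**Algorithm 1: IPHS.** Sequences are evaluated lazily, and ties are broken in a fixed order.

```
def merge(sequences σ_i, weights ω_i):
  while some σ_i contains a node not yet output:
    for each such i:
      x_i = first node of σ_i not yet output
      P_i = loss of σ_i up to and including x_i
    output x_i for an i minimizing P_i / ω_i

def σ_V(x):
  if x in V:
    output x
    output the merge of σ_V(y), y in C(x), with weights π(y|x)

def IPHS(n_0):
  for n in the merge of the PHS order (weight ω_0)
                    and all σ_V(n_0) (weights ω_V):
    expand n
    if is_solution(n): return n
```

The recursion is well defined on infinite trees, because the first $t+1$ elements of $\sigma_V(x)$ depend only on the first $t$ elements of the children's sequences. By the same induction, each element can be computed once the preceding ones have been expanded. Filters that agree on the nodes generated so far have the same $x_i$ and $P_i$. The outer minimum is therefore over finitely many classes, each represented by its heaviest filter.

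**Default filters.** Given a threshold $b$, call a node *high* if $\varphi(n)>b$, and *low* otherwise. A *run* of $n$ is a maximal stretch $x_1,\dots,x_r$ of consecutive high nodes on the path from the root to $n$. Its *cost* is

$$\sum_{i=1}^r\ell(x_i)\frac{\pi(x_0)}{\pi(x_i)},$$

where $x_0$ is the parent of $x_1$, and $\pi(x_0)=1$ if $x_1$ is the root. Let $\mathcal N_{b,K}$ be the set of nodes all of whose runs cost strictly less than $K$. This is a filter, and $\mathcal N_{b,0}=\mathcal N_b$.

For $j\ge0$ let $\alpha_j=1/\log_2(j+2)-1/\log_2(j+3)$. Then $\sum_j\alpha_j=1$ and $1/\alpha_j\le(j+2)\log_2^2(j+3)$. By default, PHS and the trivial filter $\mathcal N$ each have weight $1/3$, and $\mathcal N_{b,K}$ has weight

$$\omega_{b,K}=\alpha_j\alpha_k/3\qquad\text{for } b=2^j,\quad K=2^k-1,\quad j,k\ge0 .$$

**The bound.** Let $n_0,\dots,n_d=n$ be the path to a node $n$. Its *side branches* at step $i$ are $\mathcal B_i=\mathcal C(n_i)\setminus\{n_{i+1}\}$, with $\mathcal B_d=\emptyset$. Let $\mathcal B(n)=\bigcup_i\mathcal B_i$. The loss that a filter leaves below a side branch $y$ is $W_V(y)=\ell(V\cap\mathrm{desc}_*(y))$.

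Choose any set $\mathcal M\subseteq\mathcal B(n)$, to be thought of as the branches where the heuristic is misleading. Define $\pi_{\mathcal M}(n_0)=1$ and

$$\pi_{\mathcal M}(n_{i+1})=\pi_{\mathcal M}(n_i)\,\frac{\pi(n_{i+1}|n_i)}{\pi(n_{i+1}|n_i)+\sum_{y\in\mathcal B_i\cap\mathcal M}\pi(y|n_i)} .$$

This is the probability of the path when it competes only with $\mathcal M$. It is at least $\pi(n_{i+1})$, and steps with no branch in $\mathcal M$ do not decrease it. Finally, let

$$F_V(n,\mathcal M)=\sum_{i=0}^d\frac{\ell(n_i)+\sum_{y\in\mathcal B_i\setminus\mathcal M}W_V(y)}{\pi_{\mathcal M}(n_i)} .$$

**Theorem 1 (IPHS upper bound).** For every non-negative loss function, set of solutions, policy and heuristic factor, $L(\mathrm{IPHS})\le L(\mathrm{PHS})/\omega_0$. Moreover, for every solution $n^*$,

$$L(\mathrm{IPHS})\le\min_{V\ni n^*}\ \min_{\mathcal M\subseteq\mathcal B(n^*)}\frac{F_V(n^*,\mathcal M)}{\omega_V}. \tag{4}$$

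*Proof.* Consider any merge, and suppose that $\sigma_j$ reaches a node $n$ with loss $T$, including $\ell(n)$. Until $n$ is output we have $P_j\le T$, so any selected index $i$ has $P_i\le T\omega_i/\omega_j$. All nodes output on behalf of $i$ thus lie in a prefix of $\sigma_i$ of loss at most $T\omega_i/\omega_j$. Hence, up to and including $n$, the merge outputs a total loss of at most

$$\sum_i\min\{\ell(\sigma_i),\ T\omega_i/\omega_j\}. \tag{5}$$

This is finite. In each merge of Algorithm 1 the output nodes form a subtree, once the parent $x$ is added for an inner merge. So $n$ is output after finitely many steps.

Now let $n\in V$ have path $n_0,\dots,n_d$, and let $\mathcal M\subseteq\mathcal B(n)$. Let $T_i$ be the loss with which $\sigma_V(n_i)$ reaches $n$, so that $T_d=\ell(n_d)$. We proceed by backward induction, applying (5) at $n_i$. We use the second term of the minimum for $n_{i+1}$ and for the branches in $\mathcal M$. For the other branches we use $\ell(\sigma_V(y))\le W_V(y)$. This gives

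$$T_i\le\ell(n_i)+\sum_{y\in\mathcal B_i\setminus\mathcal M}W_V(y)+\frac{\pi_{\mathcal M}(n_i)}{\pi_{\mathcal M}(n_{i+1})}\,T_{i+1}.$$

Dividing by $\pi_{\mathcal M}(n_i)$ and telescoping, we find that

$$\sigma_V(n_0)\text{ reaches each } n\in V \text{ with loss at most }F_V(n,\mathcal M). \tag{6}$$

In the outer merge the weights sum to at most 1, so (5) is at most $T/\omega_j$. Applying this to the PHS order proves the first claim. Applying it to $\sigma_V(n_0)$, with (6), proves (4). $\square$

The algorithm knows neither the best $V$ nor the best $\mathcal M$. With the default weights it always satisfies (1) up to a factor 3. Taking $\omega_0=1/(1+\varepsilon)$ reduces this factor to $1+\varepsilon$, and multiplies (4) by $O(1/\varepsilon)$.

Even without a heuristic, the theorem refines (2).

**Corollary 2 (Upper bound with no heuristic).** If the trivial filter has weight 1, then for every solution $n^*$,

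$$L(\mathrm{IPHS})\le\min_{\mathcal M}F_{\mathcal N}(n^*,\mathcal M)\le\sum_{n\in\mathrm{anc}_*(n^*)}\frac{\ell(n)}{\pi(n)}\le\frac{g(n^*)}{\pi(n^*)} .$$

With the default weights, the first inequality holds up to a factor 3.

*Proof.* Use (4), then take $\mathcal M=\mathcal B(n^*)$ and recall that $\pi_{\mathcal M}\ge\pi$. $\square$

The next result compares directly with (1).

**Corollary 3 (Deleting subtrees from the PHS bound).** For every solution $n^*$, every default threshold $b\ge\varphi^+(n^*)$ and every $\mathcal M\subseteq\mathcal B(n^*)$,

$$L(\mathrm{IPHS})\le\frac{1}{\omega_{b,0}\,\pi_{\mathcal M}(n^*)}\cdot b\sum_{n\in\mathcal L_b\setminus\mathrm{desc}_*(\mathcal M)}\frac{\pi(n)}{\eta^+(n)} .$$

*Proof.* Since $\pi_{\mathcal M}$ is non-increasing along the path, every filter $V\ni n^*$ satisfies

$$F_V(n^*,\mathcal M)\le\frac{\ell(V\setminus\mathrm{desc}_*(\mathcal M))}{\pi_{\mathcal M}(n^*)}. \tag{7}$$

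Let $U=\mathcal N_b\setminus\mathrm{desc}_*(\mathcal M)$. This subtree is finite because $g\le b$ on it. Only strict ancestors of $n^*$ have lost children, and they are not leaves of $U$. So every leaf of $U$ belongs to $\mathcal L_b$. As in the proof of (1), $\ell(U)$ is at most the sum of $g(n)$ over these leaves, and $g(n)\le b\,\pi(n)/\eta^+(n)$ for each of them. $\square$

With $\mathcal M=\emptyset$ this is (1) at a rounded threshold, multiplied by $O(\log b\,(\log\log b)^2)$ as $b$ grows. Other choices of $\mathcal M$ can remove almost all of the sum.

**Example 4 (One misleading subtree).** Take a binary tree with unit losses and a uniform policy. The only solution is at depth $d\ge2$, below the right child of the root. Let $\eta=1$ on the solution path and on the whole subtree of the left child $y$, and $\eta=\infty$ elsewhere. This factor is PHS-admissible.

PHS expands all $2^{d-1}-1$ descendants of $y$ of depth less than $d$, and (2) equals $2^{d+1}-1$. For IPHS, take $\mathcal M=\{y\}$ and the least default threshold $b\ge(d+1)2^d$. Then $F_{\mathcal N_b}(n^*,\mathcal M)=2d+1$, so IPHS expands $O(d^2\log^2d)$ nodes.

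Changing the evaluation function does not repair PHS. Consider any best-first search that evaluates a node from the values of $\ell$, $\pi$ and $\eta$ along its path, and breaks ties from left to right. For $1\le t<d$, the descendants of $y$ at depth $t$ have the same value as the path node $n_t$. All of them are therefore expanded before the highest-valued of $n_1,\dots,n_{d-1}$. This includes √LTS with any rerooter computed from these values along the path, though not rerooters that depend on the search history. $\square$

Next we show that $F_V$ cannot be reduced uniformly on any tree, except possibly in its last term. The proof applies the adversary of Orseau and Lelis (2021) recursively.

**Theorem 5 (Lower bound on every tree).** Fix any tree, loss function, policy and filter $V$. Let $X$ be the finite set of nodes expanded by any algorithm at some time, with $V\not\subseteq X$. Then there are $n\in V\setminus X$ and $\mathcal M\subseteq\mathcal B(n)$ such that

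$$\ell(X)\ge F_V(n,\mathcal M)-\frac{\ell(n)}{\pi_{\mathcal M}(n)} .$$

*Proof.* Let $R(x)=\ell(X\cap\mathrm{desc}_*(x))$. Call $x$ *unfinished* if $V\cap\mathrm{desc}_*(x)\not\subseteq X$. Unfinished nodes belong to $V$, and the root is unfinished.

An unfinished node $n_i\in X$ has an unfinished child. Let $n_{i+1}$ be such a child $y$ minimizing $R(y)/\pi(y|n_i)$, and put the other unfinished children in $\mathcal M$. Every finished child has $R(y)\ge W_V(y)$. Hence

$$R(n_i)\ge\ell(n_i)+\sum_{y\in\mathcal B_i\setminus\mathcal M}W_V(y)+\frac{\pi_{\mathcal M}(n_i)}{\pi_{\mathcal M}(n_{i+1})}R(n_{i+1}).$$

Since $X$ is finite, the descent ends at some $n=n_d\notin X$. Divide by $\pi_{\mathcal M}(n_i)$ and sum over $i<d$. $\square$

Nothing that the algorithm has observed rules out a solution immediately below this node $n$.

### 3.1 Admissible Heuristics

For an admissible heuristic we obtain a bound that depends only on the solution path and its siblings. By contrast, (1) depends on all the leaves of the search tree.

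**Corollary 6 (Admissible upper bound).** Let $\eta$ be PHS-admissible and let $n^*$ be a solution. Let $j\ge0$ be the least integer with $2^j\ge g(n^*)/\pi(n^*)$, and let $\mathcal M=\{y\in\mathcal B(n^*):\varphi(y)\le2^j\}$. With the default weights,

$$L(\mathrm{IPHS})\le9(j+2)\log_2^2(j+3)\,\frac{g(n^*)}{\pi_{\mathcal M}(n^*)} .$$

*Proof.* By admissibility, $n^*\in V=\mathcal N_{2^j}$. Side branches outside $\mathcal M$ have $W_V=0$. Apply (4), using $\alpha_0>1/3$. $\square$

Thus the policy pays only for the wrong turns that the heuristic fails to reject. The leading factor is the price of not knowing the threshold, and it cannot be avoided.

**Theorem 7 (Lower bound on the overhead).** Let $52m^3\le b_1<\dots<b_m<\infty$ and $C_1,\dots,C_m\ge1$. Suppose that a possibly randomized algorithm $S$ has the following guarantee for each $j$. On every problem with unit losses, a PHS-admissible factor and a single solution $n^*$ with $\varphi^+(n^*)=b_j$,

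$$\mathbb E\,L(S)\le C_j\min_{\mathcal M}F_{\mathcal N_{b_j}}(n^*,\mathcal M).$$

Then $\sum_{j=1}^m1/C_j\le9$.

*Proof.* Let $N=4m(m+2)$ and $\varepsilon=1/(2m)$. We first build a base tree with no solution. It has a path $u_1=n_0,u_2,\dots,u_m$ with conditional probabilities $1-\varepsilon$. Each $u_j$ also has a child $v_{j,1}$ of conditional probability $\varepsilon$. This child starts a chain $v_{j,1},\dots,v_{j,N}$ whose subsequent conditional probabilities are 1.

Since $(1-\varepsilon)^m\ge1/2$, every node has $\pi\ge1/(4m)$, and so $g/\pi\le4m(m+N)\le52m^3$. We can therefore choose $\eta\ge1$ such that $\varphi=b_j$ on $u_j$ and on its chain.

For $1\le t<N$, problem $(j,t)$ replaces the part of the chain after $v_{j,t}$ by one solution node $n^*$ with $\eta(n^*)=1$. Its conditional probability is $g(n^*)/(b_j\pi(v_{j,t}))$, which is at most 1 by the same estimate. Then $\varphi^+(n^*)=\varphi(n^*)=b_j$, so $\eta$ is PHS-admissible.

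Take $\mathcal M=\{v_{i,1}:i<j\}$, so that $\pi_{\mathcal M}(n^*)\ge1/2$. The only other possible side branch is $u_{j+1}$, which lies outside $\mathcal N_{b_j}$. Hence $F_{\mathcal N_{b_j}}(n^*,\mathcal M)\le2(m+t+1)$.

Suppose that $4C_j(m+t+1)\le N$. By Markov's inequality, with probability at least $1/2$, the node $v_{j,t}$ is among the first $N$ expansions on problem $(j,t)$. This problem is indistinguishable from the base tree until $v_{j,t}$ is expanded, so the same holds on the base tree. For each $j$ there are at least $N/(4C_j)-m-2$ such values of $t$. Counting the first $N$ expansions on the base tree in expectation gives

$$N\ge\frac12\sum_{j=1}^m\Big(\frac N{4C_j}-m-2\Big)=\frac N8\Big(\sum_{j=1}^m\frac1{C_j}-1\Big).\qquad\square$$

The theorem has two consequences. First, an overhead of $O(j\log j)$ at every threshold $2^j$ is impossible. Indeed, the sum of $1/(j\log j)$ over $m$ consecutive indices starting at $\lceil\log_2(52m^3)\rceil$ diverges with $m$. IPHS achieves $O(j\log^2j)$.

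Second, the threshold must be rounded. Placing $m$ thresholds in $[52m^3,52m^3+1]$ forces some $C_j\ge m/9$. A guarantee at the exact threshold $b=\varphi^+(n^*)$ would therefore need a worst-case overhead of order at least $b^{1/3}$.

### 3.2 Inadmissible Heuristics

If one ancestor of $n^*$ has a huge value, then $\varphi^+(n^*)$ is huge, and neither (1) nor Corollary 3 is useful. The filters with $K>0$ allow the threshold to stay low. They treat the low nodes like the clues of Orseau et al. (2024), and use the policy to cross the gaps between them.

**Corollary 8 (Upper bound with overestimates).** Let $(b,K)$ be a default pair such that every run of the solution $n^*$ costs less than $K$. Let $\mathcal M\subseteq\mathcal B(n^*)$, and let $Q$ be the set of low nodes of $\mathcal N_{b,K}\setminus\mathrm{desc}_*(\mathcal M)$. Then

$$L(\mathrm{IPHS})\le\frac{\ell(Q)+(|Q|+1)K}{\omega_{b,K}\,\pi_{\mathcal M}(n^*)} .$$

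*Proof.* By (4) and (7), it suffices to show that the high nodes of $\mathcal N_{b,K}\setminus\mathrm{desc}_*(\mathcal M)$ have total loss at most $(|Q|+1)K$. Group them by the first node $y$ of their last run. Either $y$ is the root, or it is a child of some $x\in Q$.

In the second case, each node $n$ of the group satisfies

$$\sum_{y\preceq n'\preceq n}\ell(n')\frac{\pi(y)}{\pi(n')}<K\pi(y|x).$$

Apply (6) to the subtree rooted at $y$, with the trivial filter and with all side branches charged to the policy. It shows that $\sigma_{\mathcal N}(y)$ reaches $n$ with loss less than $K\pi(y|x)$. Every finite subset of the group therefore has loss at most $K\pi(y|x)$, and so does the whole group. Summing over $y\in\mathcal C(x)$ gives at most $K$ for each $x\in Q$. By the same argument, the group of the root contributes at most $K$. $\square$

The magnitudes of the overestimates do not appear in this bound. Neither do the low nodes below $\mathcal M$, however numerous they are.

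**Example 9 (Both kinds of errors).** Take a binary tree with unit losses, a uniform policy and a solution at depth $d$. Let $b$ be the least default threshold with $b\ge(d+1)2^d$. Suppose that the heuristic is arbitrary in $m$ side subtrees, and that all nodes of the other side subtrees are high. The solution path may contain any number of high nodes, but at most $r$ in a row.

Every run of $n^*$ costs less than $K=2^{r+1}-1$. Putting the $m$ subtrees in $\mathcal M$ gives $|Q|\le d+1$ and $\pi_{\mathcal M}(n^*)=2^{-m}$. Hence

$$L(\mathrm{IPHS})\le\frac{(d+2)\,2^{m+r+1}}{\omega_{b,K}}=2^{m+r}\,\mathrm{poly}(d).$$

The exponential factor is optimal when $m+r<d$. Place $n^*$ uniformly at random at depth $d$. Let $\eta=1$ at all nodes of depth at most $m$ and at the ancestors of $n^*$ of depth greater than $m+r$, and let $\eta=\infty$ elsewhere. This instance has the form above. The ancestor of $n^*$ at depth $m+r$ looks like every other node of that depth until it is expanded. Every algorithm thus needs at least $2^{m+r-1}$ expansions on average. $\square$

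## 4 Conclusion

We have shown that the inputs of PHS support a stronger guarantee than (1). IPHS retains (1) and (2) up to a constant factor, and improves on both exponentially when the errors of the heuristic are confined to a few subtrees and to short runs. Its overhead in the threshold is optimal up to a factor $\log\log b$. We have not shown that its additional overhead in $K$ is necessary.

Our results concern the search loss. IPHS does more bookkeeping than PHS, since advancing one sequence updates a whole path to the root, and it need not return a solution of minimum $\varphi^+$. We have not evaluated it experimentally. It would be interesting to use $F_V$ as a training objective, as it asks the policy to be accurate only where the heuristic is not.

## Appendix A: IPHS with State Merging and Rerooting

When several paths lead to the same state, the safe pruning of Orseau and Lelis (2021) preserves (1), which still involves the probability of a single path. Here we extend (4) so that the probabilities of different paths add up, and we allow rerooting. The algorithm is a variant of the divisible sandpile (Levine and Peres, 2009). The analysis adapts the hitting-probability argument used for internal diffusion limited aggregation (Lawler et al., 1992).

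Consider a directed graph of states whose root $s_0$ is not a solution. Each state has finitely many successors, $\ell$ and $\pi$ depend only on states, and every infinite simple path has infinite loss. A filter is now any set of states whose membership is known at generation, and $\sum_V\omega_V\le1$. Each expanded state $x$ receives a weight $w(x)\ge0$. Memberships and weights may be chosen online, for instance from the path along which a state is first generated. The analysis then holds with any values for those that are never chosen.

Let $E$ be the set of expanded states. The *frontier* consists of the generated states outside $E$. A state is *$V$-live* if it is a frontier state in $V$, or if it lies in $E\cap V$ and can reach such a state through $E\cap V$.

The *$V$-walk* moves from a live expanded state to a live successor, with probability proportional to $\pi$, and stops on the frontier. It stops almost surely, because $E$ is finite and every live state can reach the frontier. Let $H_V(x,s)$ be the probability that it stops at $s$ when started at $x$, with $H_V(x,\cdot)=0$ if $x$ is not live. Let $H=\sum_V\omega_VH_V$. Computing $H$ takes one linear system for each class of filters that agree on the generated states.

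**Algorithm 2: IPHS with state merging and rerooting.** Each state has an account $a(s)$ and a level $\theta_s$, both initially 0. Expand $s_0$, then repeat the following step.

1. Find the least $\theta\ge0$ for which some frontier state $s$ has $a_\theta(s)\ge\ell(s)$, where
$$a_\theta(s)=a(s)+\sum_{x\in E}w(x)\max\{\theta-\theta_x,0\}\,H(x,s).$$
2. Replace $a$ by $a_\theta$, and replace $\theta_x$ by $\max\{\theta_x,\theta\}$ for all $x\in E$.
3. Expand one such state $s$, and return it if it is a solution.

No state is expanded twice. By continuity in $\theta$, we always have $a(s)\le\ell(s)$, with equality for every expanded state other than $s_0$.

A *route* from $x$ to $z\ne x$ consists of a filter $V$ and disjoint sets $A,D\subseteq V$ with $x,z\in A$. We require that every successor in $V$ of a state of $D$ is again in $D$. The set $D$ plays the role of the branches charged to the heuristic. Define a function $q$ as follows.

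- For $s\in A$, consider the walk that moves to a successor in $V\setminus D$ with probability proportional to $\pi$, and stops if there is none. Let $q(s)$ be the probability that it reaches $z$ from $s$ without leaving $A$.
- For $s\in D$, let $q(s)$ be the supremum of $q(s')$ over the states $s'\in A$ that have a path to $s$ whose remaining states lie in $D$. If there is no such state, let $q(s)=0$.
- Elsewhere, let $q(s)=0$.

The *cost* of the route, taken to be infinite if $w(x)q(x)=0$, is

$$c=\frac1{\omega_V\,w(x)}\sum_{s\ne x}\ell(s)\frac{q(s)}{q(x)} .$$

**Lemma 10 (Level bound).** Let a route from $x$ to $z$ have finite cost $c$. In any step that starts with $x\in E$ and $z\notin E$, the value $\theta$ exists and is at most $c$.

*Proof.* Every generated state $s\in A$ with $q(s)>0$ is live: follow a path in $A$ from $s$ to $z$ until it first leaves $E$. In particular, $x$ is live.

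We claim that every live state $s\in E$ satisfies

$$\sum_{y\in\mathcal C(s),\ y\text{ live}}\pi(y|s)\,\big(q(y)-q(s)\big)\ge0 .$$

This is clear if $q(s)=0$. If $s\in D$, then each live successor $y$ lies in $D$ and has $q(y)\ge q(s)$.

Otherwise $s\in A\setminus\{z\}$ and $q(s)>0$. By the definition of $q$, the same sum taken over $y\in\mathcal C(s)\cap(V\setminus D)$ is zero. The non-live states in that sum have $q(y)=0$, so removing them can only increase it. The live successors missing from it lie in $D$ and have $q(y)\ge q(s)$, so adding them can only increase it too. This proves the claim.

Thus $q$ is a bounded submartingale along the $V$-walk, and optional stopping gives $\sum_sH_V(x,s)q(s)\ge q(x)$. The same holds at all earlier steps since the expansion of $x$, because $z$ was unexpanded then too. The state $x$ never contributes to its own account. Summing its contributions over these steps, we obtain, for every $\theta\ge0$,

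$$\sum_{s\ne x}a_\theta(s)q(s)\ge\omega_V\,w(x)\,\theta\,q(x).$$

For $\theta>c$ the right-hand side exceeds $\sum_{s\ne x}\ell(s)q(s)$. Then $a_\theta(s)>\ell(s)$ for some $s$, which must be on the frontier. Hence the least $\theta$ in line 1 exists and is at most $c$. $\square$

Fix distinct states $z_0=s_0,z_1,\dots,z_m$, where $z_m$ is a solution. The *phase* of a step is the least $i$ such that $z_i\notin E$ at its start. Let $w_j$ be the total weight of the states whose first step as a member of $E$ has phase $j$, and let $\bar w=\sum_jw_j$.

**Theorem 11 (Upper bound with state merging and rerooting).** For each $i$, let $c_i<\infty$ be the cost of any route from $z_{i-1}$ to $z_i$. After any number of steps, the search loss of Algorithm 2 is at most

$$\ell(s_0)+\sum_{j=1}^mw_j\max_{i\ge j}c_i\ \le\ \ell(s_0)+\bar w\max_ic_i .$$

If the total weight of all states is finite, the algorithm returns a solution.

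*Proof.* By Lemma 10, a step of phase $i$ has $\theta\le c_i$. Phases never decrease, so a state $x$ counted in $w_j$ has $\theta_x\le\max_{i\ge j}c_i$. Since $\sum_sH(x,s)\le1$, the search loss is at most

$$\ell(s_0)+\sum_sa(s)\le\ell(s_0)+\sum_xw(x)\theta_x,$$

which gives the bound. By König's lemma, infinitely many expansions would have infinite loss. This proves termination. $\square$

On a tree, let $w$ be 1 at the root and 0 elsewhere, let $A$ be the solution path, and let $D=V\cap\mathrm{desc}_*(\mathcal B(n^*)\setminus\mathcal M)$. Then $q(s)/q(s_0)\le1/\pi_{\mathcal M}(n_i)$ for $s=n_i$ and for the states of $D$ below $\mathcal B_i$, so we recover (4).

With unit losses, the trivial filter of weight 1, paths for the sets $A$, and $D=\emptyset$, we recover (3), where $\bar w$ now refers to the run of Algorithm 2. Theorem 11 also lets each subtask discount its dead ends, combine several paths, and use its own filter.

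**Example 12 (Merging paths).** Take unit losses and $d\ge2$. The root forms layer 0, and layers $1,\dots,d$ have two states each. A state in a layer before $d$ moves to each state of the next layer with probability $(1-1/d)/2$, and into its own infinite chain with probability $1/d$. Layer $d$ leads to the solution with probability 1.

Every solution path has probability at most $2^{-d}$. So PHS with $\eta=1$ expands at least $2^d/d-2$ states of the root's chain, with or without state pruning. For Algorithm 2, use the trivial filter and a unit weight at the root only. Let $A$ consist of the layers and the solution, and let $D=\emptyset$. Then $q(s_0)=(1-1/d)^d\ge1/4$, and Theorem 11 gives at most $8d+5$ expansions. $\square$
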